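\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Polynomial-Time Two-sample Test of Community Memberships Below the Kesten--Stigum Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two weighted networks on the same $n$ nodes follow stochastic block models with $K$ communities, and the question is whether their memberships agree. This paper treats the case of many communities and Kesten--Stigum ratio $\tau\to0$, where spectral clustering fails. A statistic based on weighted triangles is shown to be asymptotically standard normal under the null hypothesis. It requires neither $K$ nor the weight distributions, and it detects a change in a fraction of order $1/(K\tau^{3/2})$ of the nodes. The main result is a converse with the exact constant. Any polynomial-time test with larger asymptotic power can be converted, for every $\gamma>0$, into a polynomial-time algorithm that recovers all communities exactly in a comparable model on $n^{1+\gamma}$ nodes. For polynomially small $\tau$, the conjectured hardness of recovery therefore determines the exact power envelope of polynomial-time tests. With unlimited computation, a single changed node is detectable. The proof shows that hardness of recovery alone forces every polynomial-time statistic to respond to the parameters as a polynomial of bounded degree does.

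\medskip\noindent\emph{Keywords:} Average-case reduction, Hoeffding decomposition, Networks, Power envelope, Signed triangles, Statistical--computational gap.
\end{abstract}

\section{Introduction}

The stochastic block model (SBM) of \citet{holland} divides $n$ nodes into $K$ communities. In its homogeneous weighted form, a pair of nodes receives a weight from a distribution $P$ if they share a community and from $Q$ otherwise. The difficulty of estimating the communities is governed by the R\'enyi divergence $I$ of order $1/2$ between $P$ and $Q$ \citep{jogloh,xjl}.

\citet{lili} asked whether two such networks on the same nodes have the same memberships. They obtained a normal limit for a singular subspace distance, assuming fixed $K$, dense graphs and proportional mean matrices. They left open the case where $P$ and $Q$ are close, and their simulations show a loss of level as $K$ increases. \citet{brahma} extended the subspace approach to sparser graphs and growing rank, and found the minimax rate for dense graphs of fixed rank. \citet{fu} gave a test based on consistently estimated labels. \citet{gangrade} found the order of the signal needed with two communities, and \citet{gaoma} found the detection boundary for the analogous Gaussian mixture problem. These membership tests for networks all operate where the communities can be at least partly estimated by a fast algorithm.

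With many communities, this leaves out a wide region. The condition $nI/K\gg\log n$ is enough to determine the communities exactly. Known polynomial-time methods, however, need the Kesten--Stigum ratio $\tau\asymp nI/K^2$ to be at least of constant order when $P$ and $Q$ have bounded likelihood ratios, and recovery is conjectured to be intractable well below that level \citep{decelle,chenxu}. In between, classical optimality theory describes tests that nobody knows how to run.

This paper finds the best test that can be run. Assuming only that exact recovery is hard, the smallest detectable number of changed nodes has the following order.
\begin{center}
\begin{tabular}{lll}\hline
Computation & Weight distributions & Changed nodes\\\hline
unlimited & contrast unknown & $1$\\
polynomial time & known & $n/(K\tau)$\\
polynomial time & contrast unknown & $n/(K\tau^{3/2})$\\\hline
\end{tabular}
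\end{center}
Here the contrast is the size of $P-Q$. For a dense unweighted network with $K=n^{0.45}$ and $p-q=n^{-0.15}$, the three entries are $1$, $n^{0.75}$ and $n^{0.85}$. A scalar nuisance parameter is thus free statistically but costs a power of $n$ computationally. In both polynomial-time cases we obtain the whole asymptotic power curve and a test attaining it.

The converse is a reduction, and applies to every polynomial-time test. The closest work concerns testing a planted model against pure noise. \citet{moitrawein} derived exact error rates for the spiked Wigner model from a strengthened low-degree conjecture. \citet{hirahara} amplified the hardness of planted clique by resampling vertices. \citet{nr} obtained the optimal advantage for planted clique by first subtracting the low-degree part of a test and then damping the remainder by resampling. We borrow this idea. \citet{nw} proved a computational Neyman--Pearson lemma for Gaussian models: a test that beats the low-degree likelihood ratio gives strong detection at a slightly larger signal.

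These arguments start from hardness of detection and expand functions under the pure-noise law. In our problem both hypotheses contain communities, and telling either from pure noise is easy. The new step is to show that the remainder of an overly powerful test must depend on the hidden labels of a few nodes in a way that can be read off a slightly larger network. This reduces recovery to testing. The opposite direction, from hardness of testing to hardness of recovery, appears in \citet{dhss}. Lower bounds for testing one planted model against another have been proved within the class of low-degree polynomials \citep{rush,cggv,skeja}. Our cumulant calculation is in the spirit of \citet{schrammwein} and \citet{sohnwein}. Signed cycles are well established as test statistics \citep{bubeck,banerjeema}, and \citet{jin} use them to test equality of two mean matrices.

Section~\ref{sec:model} gives the model and the hardness assumption. Section~\ref{sec:test} defines the testing problem and the statistic, whose level and power are found in Section~\ref{sec:dist}. Section~\ref{sec:env} contains the optimality results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the appendices.

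\section{Homogeneous weighted SBM with many communities}\label{sec:model}

\subsection{Homogeneous weighted SBM}
In network $v\in\{1,2\}$, node $i\in[n]$ has a label $z_i^{(v)}\in[K]$. Given the labels, different pairs of nodes are independent, and the weight $W^{(v)}_{ij}$ has law $P_v$ if $z_i^{(v)}=z_j^{(v)}$ and $Q_v$ otherwise. All parameters may depend on $n$.

\begin{assum}[Weights]\label{a:w}
The laws $P_v\ne Q_v$ have a common finite support. For a constant $C_0\ge2$, every atom has mass at least $n^{-C_0}$, and $C_0^{-1}\le P_v/Q_v\le C_0$.
\end{assum}

The support may grow polynomially, so finely rounded continuous weights are allowed. Define the marginal law, the contrast, the standardized score and the Kesten--Stigum ratio by
\[
R_v=\frac{P_v+(K-1)Q_v}{K},\qquad \lambda_v^2=\sum\frac{(P_v-Q_v)^2}{R_v},\qquad
\phi_v=\frac{P_v-Q_v}{\lambda_vR_v},\qquad \tau_v=\frac{n\lambda_v^2}{K^2}.
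\]
Under $R_v$ the score has mean zero and variance one, and $|\lambda_v\phi_v|\le C_0$. Also $\lambda_v^2$ has the order of the R\'enyi divergence. Put $\sigma^{(v)}_{ij}=1\{z_i^{(v)}=z_j^{(v)}\}-1/K$. Given the labels, $W_{ij}^{(v)}$ has density $1+\lambda_v\sigma_{ij}^{(v)}\phi_v\in[C_0^{-1},C_0]$ with respect to $R_v$. We abbreviate
\[
\lambda=\lambda_1,\qquad \tau=\tau_1,\qquad \Gamma=K\tau^{3/2},\qquad c_K=(K-1)/K^2,\qquad c_1=1/(4C_0).
\]

\subsection{SBMs below the Kesten--Stigum threshold}

\begin{assum}[Region of interest]\label{a:r}
$\lambda_1\asymp\lambda_2\to0$, $\tau\to0$ and $K\tau/\log n\to\infty$.
\end{assum}

The last condition says $nI/K\gg\log n$. The assumption implies $K\to\infty$, $n/K\gg\log n$ and $n\lambda^2\to\infty$.

An algorithm is \emph{efficient} if it is computed by randomized circuits of size polynomial in $n$. Equivalently, it runs in polynomial time with polynomially many bits of advice that depend on $n$ only. In particular it may know all model parameters. ``Polynomial time'' has this meaning throughout.

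The \emph{reference model} on $N$ nodes is a single weighted SBM with independent uniform labels $z_i^*\in[K]$. Each pair carries two conditionally independent weights, with densities
\[
1+(1+2c_1)\lambda_v\big(1\{z_i^*=z_j^*\}-1/K\big)\phi_v,\qquad v=1,2,
\]
with respect to $R_v$. These densities are at least $1/(2C_0)$.

\begin{assum}[Hardness of exact recovery]\label{a:h}
There is $\gamma>0$ such that no efficient algorithm recovers the partition of the reference model on $N=\lceil n^{1+\gamma}\rceil$ nodes with probability at least $1-1/n$ for infinitely many $n$.
\end{assum}

The reference model has Kesten--Stigum ratio of order $n^\gamma\tau$. If $\tau\le n^{-\delta}$ and $\gamma<\delta$, Assumption~\ref{a:h} is a weak form of the usual conjecture, since it excludes only exact recovery, and only polynomially far below the threshold. \citet{chenxu} state the conjecture for blocks of equal size. For independent labels, low-degree polynomials are known to fail even at beating a random guess \citep{luogao,chin,cgv}.

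For unweighted networks the conjecture for one ordinary SBM suffices. Let $P_v,Q_v$ be Bernoulli with means $q_v<p_v\le1/2$ and $q_1\asymp q_2$. Let $P^*,Q^*$ be the within- and between-community laws of a pair in the reference model. Put $q=q_1$ and $p=q_1+C(p_1-q_1)$. For a large constant $C$ we have $(1-p)/(1-q)\le P^*/Q^*\le p/q$, so
\[
\frac{(1-q)P^*-(1-p)Q^*}{p-q}\qquad\text{and}\qquad\frac{pQ^*-qP^*}{p-q}
\]
are probability laws. Take an SBM with edge probabilities $p$ and $q$, and replace each edge by a draw from the first law and each non-edge by a draw from the second. The result is exactly the reference model.

\section{Two-sample hypothesis test of community memberships}\label{sec:test}

\subsection{The two-sample problem}
The null hypothesis is that $z^{(1)}$ and $z^{(2)}$ define the same partition. To study power we use a parametric family. Independently over nodes, $z_i^{(1)}$ is uniform, and $z_i^{(2)}$ equals $z_i^{(1)}$ with probability $\theta$ and is redrawn uniformly otherwise. Given the labels, the vectors $(W_{ij}^{(1)},W_{ij}^{(2)})$ are independent, with density
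\begin{equation}\label{eq:family}
\big(1+a_1\lambda_1\sigma^{(1)}_{ij}\phi_1\big)\big(1+a_2\lambda_2\sigma^{(2)}_{ij}\phi_2\big)+\rho\,\lambda_1\lambda_2\phi_1\phi_2,
\qquad \rho=c_K(\omega-a_1a_2\theta^2),
\end{equation}
with respect to $R_1\otimes R_2$. Call this law $\PP_\vartheta$, where
\[
\vartheta=(a_1,a_2,\theta,\omega)\in\Theta=[0,1+c_1]^2\times[0,1]\times[0,2].
\]
Since $|\rho|\le2/K$, the density is positive for large $n$. The null hypothesis is $\theta=1$. The nuisance parameters $a_v$ express that the contrasts are not known exactly. The parameter $\omega$ allows slight dependence between the two weights of one pair. The alternative of interest is
\[
\vartheta^\epsilon=\big(1,\,1,\,1-\epsilon,\,(1-\epsilon)^2\big).
\]
Under it the networks are conditionally independent with laws $P_v,Q_v$, and about $\epsilon n$ nodes have moved.

\subsection{Two-sample test statistic}
Choose real scores $s_1,s_2$ for the weights, for example $s_v(x)=x$. Let $X_v$ be the symmetric matrix with zero diagonal whose entries are the $s_v(W_{ij}^{(v)})$, standardized by their sample mean and variance. Set
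\[
\hat b_v=(\tr X_v^3)^{1/3},\qquad U=\hat b_1X_1+\hat b_2X_2,\qquad V=\hat b_1X_2-\hat b_2X_1 .
\]
The matrix $U$ pools the networks. In $V$ the community structure cancels when the memberships agree. With $\hat\Omega_{AB}=\tr(AB)/n^2$, the statistic is
\begin{equation}\label{eq:T}
T_n=\frac{\tr(UV^2)}{\big\{2n^3\,\hat\Omega_{VV}\,(\hat\Omega_{UU}\hat\Omega_{VV}+2\hat\Omega_{UV}^2)\big\}^{1/2}} .
\end{equation}
The test rejects when $T_n>z_\alpha=\Phi^{-1}(1-\alpha)$, where $\alpha\in(0,1)$ is fixed and $\Phi$ is the standard normal distribution function. It needs a few matrix products and does not use $K$.

\section{Asymptotic distribution of the two-sample test statistic}\label{sec:dist}

\subsection{Null distribution}
The null limit holds far outside the family \eqref{eq:family} and does not use Assumptions~\ref{a:w}--\ref{a:h}.

\begin{thm}\label{thm:null}
Let both networks have the same fixed partition into $K\to\infty$ blocks with sizes uniformly of order $n/K$. Let the vectors $(W_{ij}^{(1)},W_{ij}^{(2)})$ be independent, with joint law $P$ within blocks and $Q$ between blocks. Scale $s_v$ to have variance one under $Q$, and put $b_v=\E_Ps_v-\E_Qs_v$. Assume:
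\begin{enumerate}
\item[(i)] for each $k\ge2$, the $k$th absolute central moments of $s_v$ under $P$ and $Q$ are at most $C_kB_n^{k-2}$, where $1\le B_n=o(\sqrt n)$;
\item[(ii)] the correlation of $s_1$ and $s_2$ under $Q$ is bounded away from $\pm1$;
\item[(iii)] $|b_1|\asymp|b_2|=O(1)$ and $K^{-2/3}\ll nb_1^2/K^2\ll K$.
\end{enumerate}
Then $T_n\to\cN(0,1)$ in distribution.
\end{thm}

\subsection{Asymptotic power}
Call the scores \emph{matched} if, after standardization under $R_v$, they satisfy $\max|s_v|=o(\sqrt n)$ and $|\E_{R_v}s_v\phi_v|\to1$. The scores $\phi_v$ are matched. For unweighted networks, so is $s_v(x)=x$. Put
\[
h_n=\epsilon K\tau_1\tau_2\sqrt{\frac{2}{\tau_1+\tau_2}},
\]
which equals $\epsilon K\tau^{3/2}$ when $\tau_1=\tau_2$.

\begin{thm}\label{thm:power}
Suppose that Assumptions~\ref{a:w} and~\ref{a:r} hold, $\Gamma\to\infty$, and the scores are matched.
\begin{enumerate}
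\item[(a)] If $h_n\to h\in[0,\infty]$, the power at $\vartheta^\epsilon$ tends to $\Phi(h-z_\alpha)$.
\item[(b)] Let the networks be independent, with any two fixed partitions into $K$ equal blocks. Let $\ell_n$ be the fraction of nodes on which they differ after the best matching of blocks. If $\ell_n\Gamma\to\infty$, the power tends to one.
\end{enumerate}
\end{thm}

Matched scores can be learned without finding any community. Set aside $\lfloor n/\log n\rfloor$ random nodes. Among them, let $\hat R_v(x)$ be the frequency of the weight $x$, and let $X_{v,x}$ have off-diagonal entries $1\{W^{(v)}_{ij}=x\}-\hat R_v(x)$ and zero diagonal. Put $\hat s_v(x)=(\tr X_{v,x}^3)^{1/3}/\hat R_v(x)$ if $\hat R_v(x)\ge n^{-1}\log^2n$, and $\hat s_v(x)=0$ otherwise.

\begin{prop}\label{prop:adapt}
Suppose that Assumptions~\ref{a:w} and~\ref{a:r} hold, the supports have bounded size, and $\Gamma\ge\log^3n$. Compute \eqref{eq:T} on the remaining nodes with the scores $\hat s_v$. Then Theorem~\ref{thm:power}(a) holds. The limit in Theorem~\ref{thm:null} also holds whenever $P,Q$ have marginals $P_v,Q_v$ and $\phi_1,\phi_2$ satisfy (ii).
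\end{prop}

\section{Power envelope of polynomial-time tests}\label{sec:env}

\subsection{From hardness of recovery to bounded degree}
We identify a test with its rejection probability $f\in[0,1]$ given the weights. Permuting the nodes at random first does not change $\E_\vartheta f$, so we take $f$ to be symmetric in the nodes.

Let $\cO_d$ be the linear span of the functions that depend only on the weights among some $d$ nodes. Let $\Pi_d$ be the orthogonal projection onto $\cO_d$ in $L^2(\PP_\vartheta)$. Call a random variable \emph{$k$-local} if it is a sum of functions, each depending on the weights \emph{and the hidden labels} of at most $k$ nodes.

\begin{thm}\label{thm:low}
Under Assumptions~\ref{a:w}--\ref{a:h}, for all $A>0$ and $k\ge1$ there is an integer $d>k$ with the following property. For every efficient test $f$, all large $n$, all $\vartheta\in\Theta$ and all $k$-local $S$,
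\[
\big|\E_\vartheta[(f-\Pi_df)S]\big|\le n^{-A}\,(\E_\vartheta S^2)^{1/2}.
\]
\end{thm}

The idea is as follows. Decompose $r=f-\Pi_df$ according to the set of nodes involved. If the bound fails, some component on boundedly many nodes is not negligible. Averaging $r$ over subsamples of a larger network suppresses the higher components, so one such component can be computed accurately. Because $r$ is orthogonal to $\cO_d$ and $\tau$ is small, this component is almost unpredictable from the weights among its own nodes. It therefore reveals their labels.

\subsection{The envelope}
The score of the complete likelihood, with labels included, is $2$-local. By Theorem~\ref{thm:low}, the power of an efficient test changes with $\vartheta$ only through its projection on $\cO_d$. Within $\cO_d$ only five statistics matter. One is $\sum_{i<j}\phi_1(W^{(1)}_{ij})\phi_2(W_{ij}^{(2)})$. The others are the sums of products of scores over triangles with $k=0,1,2,3$ sides in the second network. Divide each sum by the square root of its number of terms. The resulting mean vector $\mu(\vartheta)\in\mathbb R^5$ has coordinates
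\begin{equation}\label{eq:mu}
\mu_*=\binom n2^{1/2}c_K\lambda_1\lambda_2\,\omega,\qquad
\mu_k=\left\{\binom n3\binom3k\right\}^{1/2}\frac{c_K}{K}(a_1\lambda_1)^{3-k}(a_2\lambda_2)^k\,\theta^{k(3-k)} .
\end{equation}
This follows from $\E\,\sigma_{12}^{(1)}\sigma_{12}^{(2)}=c_K\theta^2$ and the fact that averaging $\sigma^{(v)}_{12}\sigma^{(v)}_{23}$ over node $2$ gives $\sigma_{13}^{(v)}/K$.

\begin{thm}\label{thm:env}
Suppose that Assumptions~\ref{a:w}--\ref{a:h} hold. Let $\vartheta_0,\vartheta_1\in\Theta$ be sequences whose first three coordinates differ by $O(1/\Gamma)$, and put $\vartheta_t=(1-t)\vartheta_0+t\vartheta_1$. Suppose that the curve $t\mapsto\mu(\vartheta_t)$, $0\le t\le1$, has Euclidean length $\cL_n=O(1)$. Then every efficient test with $\limsup\E_{\vartheta_0}f\le\alpha$ satisfies
\[
\E_{\vartheta_1}f\le\Phi(\cL_n-z_\alpha)+o(1).
\]
\end{thm}

\begin{cor}[Optimality]\label{cor:opt}
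Suppose that Assumptions~\ref{a:w}--\ref{a:h} hold.
\begin{enumerate}
\item[(a)] Let $\Gamma\to\infty$ and $h_n\to h<\infty$. Consider efficient tests with asymptotic level $\alpha$ along all null sequences with $a_1,a_2,\omega\to1$. Their power at $\vartheta^\epsilon$ is at most $\Phi(h-z_\alpha)+o(1)$. The test \eqref{eq:T} with matched scores is in this class and attains the bound.
\item[(b)] Let $\epsilon\Gamma\to0$. An efficient test with asymptotic level $\alpha$ at $(1-\epsilon,1-\epsilon,1,(1-\epsilon)^2)$ has power at most $\alpha+o(1)$ at $\vartheta^\epsilon$.
\item[(c)] Let $\epsilon K\sqrt{2\tau_1\tau_2}\to h<\infty$. For the fully specified null $(1,1,1,1)$, the largest asymptotic power of an efficient level-$\alpha$ test at $\vartheta^\epsilon$ is $\Phi(h-z_\alpha)$.
\item[(d)] Let $\Gamma/\sqrt6\to h<\infty$. For testing one network with independent $R_1$ weights against the SBM with laws $P_1,Q_1$ and independent uniform labels, the largest asymptotic power of an efficient level-$\alpha$ test is $\Phi(h-z_\alpha)$.
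\end{enumerate}
\end{cor}

The null in (b) has $\rho=0$, and its two networks have the same weight laws if $P_1=P_2$ and $Q_1=Q_2$. Hence independence and proportionality, as assumed by \citet{lili}, do not improve the rate $1/\Gamma$. Part (d) is a by-product. Triangles are known to detect the presence of many communities below the threshold \citep{chin}. By (d), hardness of recovery implies that they are exactly optimal, and that efficient detection stops at $\tau\asymp K^{-2/3}$.

The limits in (a)--(c) are purely computational.

\begin{prop}\label{prop:it}
Suppose that Assumptions~\ref{a:w} and~\ref{a:r} hold and $a_v\ge1/2$. With probability tending to one, the true partition of network $v$ is the unique partition maximizing the sum of $\phi_v(W^{(v)}_{ij})-\lambda_v/4$ over its within-block pairs. Comparing the two maximizers therefore detects a single changed node.
\end{prop}

\section{Discussions}\label{sec:disc}

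The results of Section~\ref{sec:dist} and the reduction itself are unconditional. Reading the reduction as a lower bound requires Assumption~\ref{a:h}. Some such assumption is unavoidable at present, because the maximization in Proposition~\ref{prop:it} would be efficient if NP had polynomial-size circuits.

The reduction enlarges the network by a factor $n^\gamma$, so it is informative when $\tau$ is polynomially small. For constant $\tau<1$, cycles of every length should enter the envelope, and a more economical reduction is needed. The converse also uses independent uniform labels and bounded likelihood ratios. The test remains valid with unequal blocks and strongly dependent weights, but we do not claim that it is optimal there. Degree heterogeneity and finite-sample behavior are not studied.

\appendix

\section{Notations}\label{app:not}

Constants $C,c$ may depend on the constants in the assumptions and on fixed integers such as $d$, but not on $n$ or $\vartheta$. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\PP_\vartheta)$. The norm $\|\cdot\|_R$ refers to independent weights with laws $R_v$. We use $\PP_\vartheta$ on node sets of any size, keeping $K,R_v,\lambda_v,\phi_v$ fixed. Write $\zeta_i=(z_i^{(1)},z_i^{(2)})$, and $W_I$ for the weights among the nodes in $I$.

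An \emph{edge} $e=(\{i,j\},v)$ is a pair of nodes together with a network, so each pair carries two edges. Put $\phi_e=\phi_v(W_{ij}^{(v)})$. A set $H$ of edges has node set $\cV(H)$, and $\phi_H=\prod_{e\in H}\phi_e$. A \emph{short cycle} is a triangle or the two edges on one pair.

Give each pair an independent uniform sign $\xi_{ij}$, and put
\[
x_e=\lambda_v\big(a_v\sigma_{ij}^{(v)}+\varsigma_v|\rho|^{1/2}\xi_{ij}\big),\qquad \varsigma_1=1,\quad\varsigma_2=\operatorname{sign}\rho .
\]
Call the labels and signs the \emph{hidden variables}. Given them, let all edges be independent with densities $1+x_e\phi_e$. Averaging over the signs gives \eqref{eq:family}. For large $n$ these densities lie in $[1/C,C]$. Hence $\|\cdot\|\asymp\|\cdot\|_R$ for functions of boundedly many weights.

Let $\F_I$ be generated by the labels, signs and weights within $I$. Then $\F_I$ and $\F_{I'}$ are conditionally independent given $\F_{I\cap I'}$. This yields the Hoeffding decomposition by nodes \citep[cf.][]{janson}:
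\[
r=\sum_{I\subseteq[n]}r_I,\qquad r_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\E[r\mid\F_{I'}].
\]
Here $\E[r_I\mid\F_{I'}]=0$ unless $I\subseteq I'$, so the components are orthogonal. If $r$ is a symmetric function of the weights, then $r_I=\chi_{|I|}(\zeta_I,W_I)$ for symmetric kernels $\chi_l$. The same formula defines orthogonal variables $r_I$ for subsets $I$ of a larger network. We put
\[
\nu_l=\|r_{[l]}\|,\qquad w_l=\binom nl\nu_l^2,\qquad\text{so that}\qquad\sum_lw_l=\|r\|^2 .
\]

\section{Proof of Theorem \ref{thm:low}}

\subsection{Three lemmas}

\begin{lem}\label{lem:contract}
Let $H$ have at most $d$ nodes. Let $\psi$ be a function of the weights on $H$ that has mean zero under $R_v$ in each argument separately. Let $I\subseteq\cV(H)$, and let $c(I)$ be the number of connected components of $H$ disjoint from $I$. Then
\[
\|\E[\psi\mid\F_I]\|\le C(\lambda/K)^{|\cV(H)\setminus I|-c(I)}\,\|\psi\|_R .
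\]
\end{lem}

\begin{proof}
Let $H'$ be the edges of $H$ not contained in $I$. Integrate each $e\in H'$ against its density $1+x_e\phi_e$. The term $1$ contributes nothing, so
\[
\E[\psi\mid\F_I]=\tilde\psi(W_I)\;\E\Big[\prod_{e\in H'}x_e\,\Big|\,\zeta_I\Big],
\]
where $\tilde\psi$ is the $R$-integral of $\psi\phi_{H'}$ over the weights on $H'$. By Cauchy--Schwarz, $\|\tilde\psi\|_R\le\|\psi\|_R$.

After averaging over $\xi_{ij}$, the factors $x_e$ on a pair $\{i,j\}$ contribute at most $C\lambda\iota_{ij}$ in absolute value, where
$\iota_{ij}=1\{z_i^{(1)}=z_j^{(1)}\}+1\{z_i^{(2)}=z_j^{(2)}\}+1/K$.
The set $H'$ contains a forest with $|\cV(H)\setminus I|-c(I)$ edges in which each tree has at most one node of $I$. Bound the pairs outside this forest by a constant. Then integrate out leaves not in $I$ one at a time. Each gives a factor $C\lambda/K$, since $\E[\iota_{ij}\mid\zeta_j]=3/K$.
\end{proof}

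In the next two lemmas, $r$ is a symmetric function of the weights on $n$ nodes, $1\le j\le d$, and $J=[j]$.

\begin{lem}\label{lem:hidden}
If $r\perp\cO_d$, then $\|\E[r_J\mid W_J]\|\le C\sum_{i<j}\nu_i(\lambda/K)^{j-i}$.
\end{lem}

\begin{proof}
Let $\psi=\E[r_J\mid W_J]$, and take its analysis-of-variance decomposition $\psi=\sum_H\psi_H$ under the product of the laws $R_v$. Each $\psi_H$ is as in Lemma~\ref{lem:contract}, and $\|\psi_H\|_R\le C\|\psi\|$. Since $r_J$ is orthogonal to functions of fewer nodes,
\begin{equation}\label{eq:psi}
\|\psi\|^2=\langle r_J,\psi\rangle=\sum_{H:\,\cV(H)=J}\langle r_J,\psi_H\rangle .
\end{equation}
Fix such an $H$, with $m$ connected components. We center each component, a device also used by \citet{cggv}. For a set $\mathcal A$ of components let $J_{\mathcal A}$ be their nodes, and put
\[
\Psi=\sum_{\mathcal A}(-1)^{m-|\mathcal A|}\,\E[\psi_H\mid\F_{J_{\mathcal A}}].
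\]
The weights on components outside $\mathcal A$ are independent of $\F_{J_{\mathcal A}}$. So each term is a function of weights alone, and $\Psi\in\cO_d$. Also $\langle r_J,\Psi\rangle=\langle r_J,\psi_H\rangle$.

Let $I\subsetneq J$. Conditioning on $\F_I$ replaces $J_{\mathcal A}$ by $I\cap J_{\mathcal A}$ in each term. If $I$ misses a component, the terms cancel in pairs and $\E[\Psi\mid\F_I]=0$. Otherwise $I'=I\cap J_{\mathcal A}$ satisfies $|J\setminus I'|-c(I')\ge j-|I|$, because each discarded component contains a node of $I$. In both cases, by Lemma~\ref{lem:contract},
\[
\|\E[\Psi\mid\F_I]\|\le C(\lambda/K)^{j-|I|}\|\psi\| .
\]
Now $0=\langle r,\Psi\rangle=\sum_{I\subseteq J}\langle r_I,\Psi\rangle$. Therefore $|\langle r_J,\psi_H\rangle|\le C\|\psi\|\sum_{i<j}\nu_i(\lambda/K)^{j-i}$. Insert this in \eqref{eq:psi}.
\end{proof}

Consider $\PP_\vartheta$ on the \emph{roots} $J$ and a \emph{pool} of $M\ge2n$ further nodes. For a sequence $\mathbf b=(b_1,\dots,b_n)$ of distinct pool nodes, put
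\[
D_{\mathbf b}=\sum_{I\subseteq J}(-1)^{j-|I|}\;r\big(W_{I\cup\{b_i:\,i\in[n]\setminus I\}}\big).
\]
Let $\hat r$ be the average of $D_{\mathbf b}$ over all $\mathbf b$. It is a function of the weights alone.

\begin{lem}\label{lem:sub}
$\displaystyle\|\hat r-r_J\|^2\le2^j\binom nj^{-1}\Big\{\frac{w_j}M+\sum_{l>j}\binom lj\Big(\frac nM\Big)^{l-j}w_l\Big\}$.
\end{lem}

\begin{proof}
Expand each term of $D_{\mathbf b}$ into Hoeffding components indexed by sets of positions in $[n]$. If a set of positions omits some $i\in J$, its terms cancel on adding $i$ to $I$ or removing it. There are $\binom{n-j}{l-j}$ sets of size $l$ containing $J$. Averaging over $\mathbf b$ gives
\[
\hat r=\sum_{l\ge j}\binom{n-j}{l-j}\sum_{I\subseteq J}(-1)^{j-|I|}\binom M{l-|I|}^{-1}\sum_{|B|=l-|I|}r_{I\cup B},
\]
where $B$ ranges over subsets of the pool. The term $(l,I)=(j,J)$ is $r_J$. All terms are orthogonal, and the term $(l,I)$ has squared norm $\binom{n-j}{l-j}^2\nu_l^2/\binom M{l-|I|}$. For $l=j$ and $I\neq J$ this is at most $\nu_j^2/M$. For $l>j$, use
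\[
\binom{n-j}{l-j}\nu_l^2=\binom lj\binom nj^{-1}w_l,\qquad
\binom{n-j}{l-j}\Big/\binom M{l-|I|}\le\binom{n-j}{l-j}\Big/\binom M{l-j}\le\Big(\frac nM\Big)^{l-j}.\qedhere
\]
\end{proof}

\subsection{The reduction}
Let $\gamma$ be as in Assumption~\ref{a:h}. Put
\[
\Lambda=n^{\gamma/4},\qquad M=\lceil n\Lambda^2\rceil,\qquad d=k+1+\lceil8A/\gamma\rceil .
\]
Suppose that the conclusion fails for infinitely many $n$. For each such $n$, fix a $\vartheta$ at which it fails, and let $r=f-\Pi_df$. Then $r$ is symmetric, $r\perp\cO_d$, $w_0=0$ and $\sum_lw_l\le1$. A $k$-local $S$ satisfies $|\langle r,S\rangle|\le(w_1+\dots+w_k)^{1/2}\|S\|$. Hence $w_1+\dots+w_k>n^{-2A}$.

We construct an efficient recovery algorithm for all large such $n$. The objects chosen below depend only on $n$ and are supplied as advice.

\medskip\noindent\emph{Step 1: a dominant level.}
Choose $j$ to maximize $w_j\Lambda^{-j}$. The maximum is at least $n^{-2A}\Lambda^{-k}/k$. Therefore $1\le j\le d$ and $\nu_j^2\ge n^{-C}$. Moreover $w_l\le w_j\Lambda^{l-j}$ for every $l$.

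For $i<j$ this gives $\nu_i^2(\lambda/K)^{2(j-i)}\le C\nu_j^2(\tau/\Lambda)^{j-i}$. By Lemma~\ref{lem:hidden}, $\|\E[r_J\mid W_J]\|=o(\nu_j)$, and so
\begin{equation}\label{eq:var}
\E\Var(r_J\mid W_J)\ge\nu_j^2/2 .
\end{equation}
Using the same inequality for $l>j$ in Lemma~\ref{lem:sub} gives
\begin{equation}\label{eq:acc}
\|\hat r-r_J\|^2\le2^j\nu_j^2\Big\{\frac1M+\sum_{m\ge1}\binom{j+m}j\Lambda^{-m}\Big\}\le\frac{C\nu_j^2}\Lambda .
\end{equation}

\medskip\noindent\emph{Step 2: computing $\hat r$.}
By symmetry, $\Pi_df=\sum_{|B|=d}g(W_B)$ for a symmetric kernel $g$. The $l$th Hoeffding kernel of $\Pi_df$ is $\binom{n-l}{d-l}$ times that of $g$, so $\|g\|\le\|\Pi_df\|\le1$. By Assumption~\ref{a:w}, each value of $W_{[d]}$ has probability at least $n^{-C}$. Thus $g$ is a table of polynomial size with polynomially bounded entries.

One run of the test, minus $\sum_Bg(W_B)$, is an unbiased and polynomially bounded estimate of $r$. Round $g$ to $n$ binary places, and average the resulting estimates of $D_{\mathbf b}$ over polynomially many independent draws of $\mathbf b$. Since $\nu_j^2\ge n^{-C}$, this gives an efficient randomized statistic $\tilde r$ with $\E(\tilde r-\hat r)^2\le\nu_j^2/\Lambda$. By \eqref{eq:var} and \eqref{eq:acc},
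\begin{equation}\label{eq:key}
\E(\tilde r-r_J)^2\le\frac C\Lambda\,\E\Var(r_J\mid W_J).
\end{equation}

\medskip\noindent\emph{Step 3: distinguishing two label patterns.}
The \emph{pattern} of the roots is the partition of $[2j]$ that records the equalities among $z_1^{(1)},z_1^{(2)},\dots,z_j^{(1)},z_j^{(2)}$. The number $L$ of patterns is bounded. The model is invariant under permutations of $[K]$, so $r_J=\chi(\pi,W_J)$ depends on the labels only through their pattern $\pi$.

For each pattern $\pi$, define a law $\mathcal M_\pi$ as follows. Fix root labels with that pattern, and generate the pool labels and all weights outside $W_J$ as in $\PP_\vartheta$. Then $\mathcal M_\pi$ is the law of these weights. It is defined even if $\pi$ has probability zero. Otherwise it is their conditional law given $\pi$ and any value of $W_J$.

By \eqref{eq:key}, there is a value $y$ of $W_J$ with $\Var(r_J\mid y)>0$ and
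\[
\E[(\tilde r-r_J)^2\mid y]\le (C/\Lambda)\Var(r_J\mid y).
\]
Let $\pi_0$ be a most probable pattern given $y$. Let $\pi_1$ maximize $\PP(\pi\mid y)\{\chi(\pi,y)-\chi(\pi_0,y)\}^2$, and put $\Delta=|\chi(\pi_1,y)-\chi(\pi_0,y)|$. Then $\Delta>0$ and
\[
\Var(r_J\mid y)\le L\,\PP(\pi_1\mid y)\Delta^2\le L\,\PP(\pi_0\mid y)\Delta^2 .
\]
Consequently
\[
\E\big[\{\tilde r-\chi(\pi_i,y)\}^2\mid\pi_i,y\big]\le CL\Delta^2/\Lambda,\qquad i=0,1 .
\]

Let $\mathsf D$ be the procedure that sets $W_J=y$, computes $\tilde r$, and accepts if the result is closer to $\chi(\pi_1,y)$ than to $\chi(\pi_0,y)$. Let $p(\pi)$ be its acceptance probability under $\mathcal M_\pi$. By Markov's inequality, $p(\pi_0)\le1/4$ and $p(\pi_1)\ge3/4$. As there are only $L$ values $p(\pi)$, some $p^*\in(1/4,3/4)$ is at distance at least $1/(4L)$ from all of them. Call $\pi$ \emph{marked} if $p(\pi)>p^*$. Some patterns are marked and some are not.

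\medskip\noindent\emph{Step 4: running $\mathsf D$ inside the reference model.}
Take the reference model on $N$ nodes. A \emph{virtual node} is an ordered pair $(u,u')$ of its nodes, and has label $(z_u^*,z_{u'}^*)$. Between disjoint virtual nodes $(u,u')$ and $(t,t')$, use the first weight of $\{u,t\}$ and the second weight of $\{u',t'\}$.

Next draw a sign $\xi$ for this virtual pair. Keep weight $v$ with probability $\bar a_v=a_v/(1+2c_1)$, and otherwise redraw it from the density
\[
1+\frac{\varsigma_v|\rho|^{1/2}\xi}{1-\bar a_v}\,\lambda_v\phi_v .
\]
This is a density for large $n$, since $1-\bar a_v\ge c_1/2$ and $\rho\to0$. The resulting weights are conditionally independent with densities $1+x_e\phi_e$, as in Appendix~\ref{app:not}.

Let $\mathbf u=(u_1,\dots,u_{2j})$ be distinct nodes, and use $(u_{2i-1},u_{2i})$ as the $i$th root. To form a pool, take $M$ disjoint pairs $(u,u')$ of other nodes, and replace each by $(u,u)$ independently with probability $\theta$. Given the labels of $\mathbf u$, the weights so constructed have law $\mathcal M_{\pi(\mathbf u)}$, where $\pi(\mathbf u)$ is the pattern of $z^*_{u_1},\dots,z^*_{u_{2j}}$. Rounding the sampling probabilities to $n$ bits changes this law by $o(1)$ in total variation.

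Since $M\log^2n=o(N)$, there is room for $\lceil\log^2n\rceil$ disjoint pools. Given the labels of $\mathbf u$, the runs of $\mathsf D$ on them are independent, because weights between roots are not used. Compare the acceptance frequency with $p^*$. By Hoeffding's inequality, this decides whether $\pi(\mathbf u)$ is marked with error probability at most $e^{-c\log^2n}$. There are at most $N^{2j}$ tuples. So in polynomial time we learn the marks of all tuples, with failure probability $o(1/n)$.

\medskip\noindent\emph{Step 5: recovery.}
Since $N/K\ge n^\gamma$, with probability $1-o(1/n)$ every community has at least $2j$ nodes. Call two nodes $u\ne u'$ \emph{interchangeable} if, in every tuple containing $u$ but not $u'$, replacing $u$ by $u'$ preserves the mark. Nodes of the same community are interchangeable.

Conversely, let $z_u^*\ne z_{u'}^*$. Every pattern can be turned into the all-singleton pattern by detaching one element at a time from its block. Hence there are patterns $\pi_+$ and $\pi_-$ with different marks, where $\pi_-$ arises from $\pi_+$ by detaching one position $i$. Since $K>2j$, there is a tuple with pattern $\pi_+$ that has $u$ in position $i$ and avoids the community of $u'$. Replacing $u$ by $u'$ gives pattern $\pi_-$. So $u$ and $u'$ are not interchangeable.

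Interchangeability can be checked in polynomial time from the marks. We have recovered the partition with probability $1-o(1/n)$, contrary to Assumption~\ref{a:h}.\qed

\section{Proofs of central limit theorems via moment matching}

\begin{lem}\label{lem:clt}
Let $E_1,E_2$ be symmetric matrices with zero diagonal such that the vectors $((E_1)_{ij},(E_2)_{ij})$, $i<j$, are independent and centered. Suppose that $\E|(E_v)_{ij}|^k\le C_kB_n^{k-2}$ for all $k\ge2$, where $1\le B_n=o(\sqrt n)$. Then all joint cumulants of order at least three of the variables $n^{-3/2}\tr(E_1^{3-k}E_2^k)$, $0\le k\le3$, tend to zero. If $E_1$ and $E_2$ are independent, $n^{-1}\tr(E_1E_2)$ may be included.
\end{lem}

\begin{proof}
A cumulant of order $k\ge3$ is a sum over $k$-tuples of short cycles. A term vanishes unless the cycles are linked through shared pairs and every pair used is used at least twice. Let the cycles have total length $m$, and let them cover $p$ pairs and $q$ nodes, so that $m\ge2p$. Moments factor over pairs, so the term is $O(B_n^{m-2p})$. After normalization, the tuples of one shape contribute
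\[
O\big(n^{q-m/2}B_n^{m-2p}\big)=O\big(n^{q-p}(B_n^2/n)^{m/2-p}\big).
\]
If the tuple contains a triangle, the covered pairs form a connected union of triangles, and $q\le p$. The bound then tends to zero unless $q=p$ and $m=2p$. That would force a single triangle and $m=6$, hence $k=2$.

If there is no triangle, all cycles lie on one pair. By independence of $E_1$ and $E_2$, these tuples contribute $O(n^{2-k}B_n^{2k-4})=o(1)$.
\end{proof}

By the method of moments, these variables are asymptotically jointly normal whenever their covariances converge. Now put
\[
\eta_e=\frac{\phi_e}{1+x_e\phi_e},\qquad \eta_H=\prod_{e\in H}\eta_e .
\]
Given the hidden variables, the $\eta_e$ are independent, with mean $\int\phi_v\,dR_v=0$ and bounded variance. Hence the $\eta_H$ are orthogonal, and $\|\eta_H\|\le C$ for $H$ of bounded size.

\begin{lem}\label{lem:five}
Suppose that Assumptions~\ref{a:w} and~\ref{a:r} hold. Let $\mathcal C$ be one of the five classes of short cycles, and put $Z_{\mathcal C}=|\mathcal C|^{-1/2}\sum_{H\in\mathcal C}(\phi_H-\E\phi_H)$. Along every sequence $\vartheta\in\Theta$,
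\[
\Big\|Z_{\mathcal C}-|\mathcal C|^{-1/2}\sum_{H\in\mathcal C}\eta_H\Big\|^2\le C(K^{-1}+\tau),
\]
and the vector $(Z_{\mathcal C})$ converges in distribution to $\cN(0,I_5)$.
\end{lem}

\begin{proof}
Let $D_H=\phi_H-\E\phi_H-\eta_H$, and let $q\in\{2,3\}$ be the number of nodes of $H$. With probability $1-O(1/K)$, no two nodes of $H$ share a community in either network. In that case $|x_e\phi_e|\le CK^{-1/2}$ on $H$. Also $\E\phi_H=O(1/K)$. Hence $\|D_H\|^2\le C/K$.

Suppose that $H$ and $H'$ have node sets meeting in $I$, with $|I|<q$. By conditional independence, $\langle D_H,D_{H'}\rangle=\langle\E[D_H\mid\F_I],\E[D_{H'}\mid\F_I]\rangle$. This is zero if $I$ is empty. Otherwise it is $O((\lambda/K)^{2(q-|I|)})$, by Lemma~\ref{lem:contract} and $\E[\eta_H\mid\F_I]=0$. There are $O(n^{2q-i})$ such pairs with $|I|=i$, and they contribute $O(n^q\tau^{q-i})$. This proves the bound.

Now apply Lemma~\ref{lem:clt} to the $\eta_e$, conditionally on the hidden variables, with $B_n=C/\lambda$. Their conditional variances are $1+O(K^{-1/2})$, except on a fraction $O_P(1/K)$ of the pairs. So the five normalized sums of the $\eta_H$ have conditional covariance matrix tending to $I_5$ in probability.
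\end{proof}

\section{Proofs for the power envelope}

\subsection{Proof of Theorem \ref{thm:env}}
Write $\E_t$ for $\E_{\vartheta_t}$, and use a dot for $d/dt$. Let $v_t$ be the Euclidean norm of $\dot\mu(\vartheta_t)$. Then $\sup_tv_t=O(1)$. Indeed, the triangle coordinates have derivatives $O(\Gamma\cdot\Gamma^{-1})$, and $\mu_*$ is linear in $t$. Take $d\ge3$ from Theorem~\ref{thm:low} with $k=2$ and $A=3$.

\medskip\noindent\emph{Step 1: derivatives on $\cO_d$.}
Let $m(H)=\E_t\prod_{e\in H}x_e$, and let $\kappa(H)$ be the joint cumulant of $(x_e)_{e\in H}$. Both are polynomials in $t$. Differentiating the moment--cumulant formula gives
\[
\dot m(H')=\sum_{\emptyset\ne H\subseteq H'}\dot\kappa(H)\,m(H'\setminus H).
\]
For a node set $B$, the density of $W_B$ is $\sum_{H'}m(H')\phi_{H'}$, summed over edge sets within $B$. Its derivative is therefore
\[
\sum_{H\neq\emptyset}\dot\kappa(H)\,\phi_H\;\E_t\prod_{e\notin H}(1+x_e\phi_e),
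\]
where all edges lie within $B$ and the expectation is over the hidden variables. The integral of a function $g(W_B)$ against the $H$th term is $\dot\kappa(H)\E_t[g\eta_H]$. If $H$ is not within $B$, then $\E_t[g\eta_H]=0$. Thus, for every fixed $g\in\cO_d$,
\begin{equation}\label{eq:deriv}
\frac d{dt}\E_tg=\E_t[g\,u_t],\qquad u_t=\sum_{H\ne\emptyset:\,|\cV(H)|\le d}\dot\kappa(H)\,\eta_H .
\end{equation}

\medskip\noindent\emph{Step 2: only short cycles matter.}
Single edges have $\kappa=0$. For short cycles $\kappa(H)=\E_t\phi_H$, so by \eqref{eq:mu} the sum of $\dot\kappa(H)^2$ over short cycles is $v_t^2$.

Every other $H$ has $q\ge3$ nodes. The signs are independent of the labels and of each other, so they do not contribute to $\kappa(H)$. Thus $\kappa(H)$ is the product of the factors $a_v\lambda_v$ over its edges, times the joint cumulant $\bar\kappa_H(\theta)$ of the indicators $1\{z_i^{(v)}=z_j^{(v)}\}$. This cumulant vanishes if $H$ is disconnected. It also vanishes if some node lies on only one edge, because that indicator is then independent of the others. So we may assume that $H$ is connected and $|H|\ge q$.

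The probability that all indicators in a subset of $H$ equal one is at most $K^{-s}$, where $s$ is the size of a spanning forest of the subset. Over the parts of any partition of $H$, these sizes add up to at least $q-1$. Hence $|\bar\kappa_H|\le CK^{1-q}$ on $[0,1]$. As $\bar\kappa_H$ is a polynomial of bounded degree, its derivative obeys a bound of the same form. So $|\dot\kappa(H)|\le C\Gamma^{-1}\lambda^{|H|}K^{1-q}$.

The $O(n^q)$ edge sets of one shape therefore contribute at most $C\tau^{q-3}\lambda^{2(|H|-q)}$ to $\|u_t\|^2$. This tends to zero unless $q=|H|=3$, which is the case of a triangle. By Lemma~\ref{lem:five}, uniformly in $t$,
\begin{equation}\label{eq:uZ}
\|u_t-Z_t\|=o(1),\qquad Z_t=\sum_{\mathcal C}\dot\mu_{\mathcal C}(\vartheta_t)\,Z_{\mathcal C}\in\cO_d .
\end{equation}

\medskip\noindent\emph{Step 3: the derivative of the power.}
Let $\beta(t)=\E_tf$. For $0<t<1$, let $S_t$ be the derivative of the joint log-likelihood of labels and weights. It is $2$-local, and $\frac d{dt}\E_tg=\E_t[gS_t]$ for every fixed function $g$ of the weights.

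The pair terms of $S_t$ are bounded. If $\theta_t$ is constant there are no node terms. Otherwise each has norm $|\dot p_t|/\sqrt{p_t(1-p_t)}$, where $p_t=(1-\theta_t)(1-1/K)$ is linear in $t$, and this has integral at most $\pi$. Hence $\int_0^1\|S_t\|\,dt\le Cn^2$.

Fix $t$ and let $g=\Pi_df$, so that $\|g\|\le1$. Theorem~\ref{thm:low}, \eqref{eq:deriv} and \eqref{eq:uZ} give
\[
\beta'(t)=\E_t[gS_t]+O(n^{-3}\|S_t\|)=\E_t[gZ_t]+e_n(t)=\E_t[fZ_t]+e_n(t),
\]
where $\int_0^1|e_n|\to0$. The last equality holds because $Z_t\in\cO_d$.

\medskip\noindent\emph{Step 4: integration.}
For every real $x$ we have $\E_t[fZ_t]\le\E_t(Z_t-x)_++x\beta(t)$. By Lemma~\ref{lem:five} and boundedness of second moments, the Wasserstein-1 distance between $Z_t$ and $\cN(0,v_t^2)$ tends to zero uniformly in $t$. Let $\varphi=\Phi'$, and choose $x=-v_t\Phi^{-1}(\beta(t))$. Whenever $0<\beta(t)<1$, this gives
\begin{equation}\label{eq:ode}
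\beta'(t)\le v_t\,\varphi\big(\Phi^{-1}(\beta(t))\big)+\tilde e_n(t),\qquad\int_0^1|\tilde e_n|\to0 .
\end{equation}
Suppose that $\beta(1)>\Phi(\cL_n-z_\alpha+2\delta)$ infinitely often, for some $\delta>0$. For large $n$, $\beta(0)<\Phi(\delta-z_\alpha)$. So there is an interval on which $\Phi^{-1}\circ\beta$ passes from $\delta-z_\alpha$ to $\cL_n-z_\alpha+2\delta$ and stays between these values. There $\varphi(\Phi^{-1}(\beta))$ is bounded below. Dividing \eqref{eq:ode} by it and integrating gives $\cL_n+\delta\le\cL_n+o(1)$, a contradiction.\qed

\subsection{Proof of Corollary \ref{cor:opt}}
(a) Put $y_v=\tau_v/(\tau_1+\tau_2)$. Take $\vartheta_1=\vartheta^\epsilon$ and the null
\[
\vartheta_0=\big(1-2\epsilon y_2^2,\;1-2\epsilon y_1^2,\;1,\;(1-\epsilon)^2\big).
\]
Here $\epsilon=O(1/\Gamma)\to0$, and $\mu_*$ is constant on the segment. Uniformly in $t$, we have $\mu_k^2\sim\binom3kK^2\tau_1^{3-k}\tau_2^k/6$ and
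\[
(\dot\mu_k/\mu_k)_{k=0}^3=2\epsilon\,\big(3y_2^2,\;y_2(y_2-2y_1),\;y_1(y_1-2y_2),\;3y_1^2\big)+O(\epsilon^2).
\]
Since $y_1+y_2=1$,
\[
9y_1^3y_2^4+3y_1^2y_2^3(y_2-2y_1)^2+3y_1^3y_2^2(y_1-2y_2)^2+9y_1^4y_2^3=3y_1^2y_2^2 .
\]
Hence $v_t^2=2\epsilon^2K^2(\tau_1+\tau_2)^3y_1^2y_2^2+o(1)=h^2+o(1)$. So $\cL_n\to h$, and Theorem~\ref{thm:env} gives the bound.

Along null sequences with $a_v\to1$, all blocks have size of order $n/K$ with probability tending to one. Matched scores satisfy (i)--(iii) of Theorem~\ref{thm:null}, with $|b_v|\sim\lambda_v$ and correlation $O(1/K)$. So the test has asymptotic level $\alpha$, and Theorem~\ref{thm:power} gives its power.

(b) On the segment to $\vartheta^\epsilon$, $\mu_*$ is constant and $\cL_n=O(\epsilon\Gamma)\to0$.

(c) Here $\epsilon\to0$. The coordinate $\mu_*$ moves by $h+o(1)$, and the others move by $O(\epsilon\Gamma)=O(\sqrt\tau)$. So $\cL_n\to h$. By Lemma~\ref{lem:five}, rejecting for small values of $\sum_{i<j}\phi_1(W_{ij}^{(1)})\phi_2(W_{ij}^{(2)})$ attains the bound.

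(d) Use $\vartheta_t=(t,0,1,0)$. Only $\mu_0$ varies, and it increases from $0$ to $h+o(1)$. By Lemma~\ref{lem:five}, the triangle statistic of the first network attains the bound.\qed

\section{Proofs for the distribution of the test statistic}

\subsection{An asymptotic expansion}

\begin{lem}\label{lem:exp}
Fix two partitions with blocks of size $O(n/K)$, where $K\to\infty$. Let $\Sigma_v$ have zero diagonal and entries $1\{z_i^{(v)}=z_j^{(v)}\}-\bar p_v$, where $\bar p_v=O(1/K)$ and $\one^T\Sigma_v\one=O(n)$. Let $E_1,E_2$ be symmetric with zero diagonal, independent over pairs, centered, and with bounded variances. Suppose that $b=\max_v|b_v|=O(1)$ and $t=nb^2/K^2=o(K)$. Let $Y_v$ be $b_v\Sigma_v+E_v$ with its off-diagonal entries centered by their sample mean. Then, for $u,v,w\in\{1,2\}$,
\[
\tr(Y_uY_vY_w)=b_ub_vb_w\tr(\Sigma_u\Sigma_v\Sigma_w)+\tr(E_uE_vE_w)+o_P(n^{3/2}),
\]
and $\tr(E_uE_vE_w)=O_P(n^{3/2})$.
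\end{lem}

\begin{proof}
We omit subscripts. The last claim follows from orthogonality over triples of nodes. The rows of $\Sigma$ have $\ell_1$ norm $O(n/K)$, so $\|\Sigma\|_{\rm op}=O(n/K)$ and $\|\Sigma\|_F^2=O(n^2/K)$. A term $b^2\tr(\Sigma\Sigma E)$ has second moment $O(b^4n^4/K^3)=O(n^3t/K)$. A term $b\tr(\Sigma EE)$ has second moment $O(n\|\Sigma\|_F^2)=O(n^3/K)$. Both are $o(n^3)$.

Centering subtracts $O_P(1/n)$ times $J_0$, the all-ones matrix with zero diagonal. We have
\[
\tr(J_0EE)=O_P(n^{3/2}),\qquad b\tr(J_0\Sigma E)=O_P(n^2/K),\qquad b^2\tr(J_0\Sigma\Sigma)=O(n^2t).
\]
After division by $n$ these are $o_P(n^{3/2})$, because $t^2/n=b^2t/K^2\to0$. Terms with two or three centering factors are $O_P(1)$.
\end{proof}

Write $\Sigma_v=A_v-\bar p_v\one\one^T-(1-\bar p_v)I_n$, where $A_v$ is the co-membership matrix. If the block sizes $n_a$ are of order $n/K\to\infty$, then
\begin{equation}\label{eq:G}
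\tr\Sigma_v^3=\sum_an_a^3+O(n^3/K^3+n^2/K)\sim\sum_an_a^3\asymp n^3/K^2 .
\end{equation}

\subsection{Proofs of Theorems \ref{thm:null} and \ref{thm:power}}
The statistic is invariant under affine changes of the scores. We may therefore write the matrix of scores as $b_v\Sigma_v+E_v$. For fixed partitions, take $\bar p_v$ to be the fraction of within-block pairs. Under $\vartheta^\epsilon$, take $\bar p_v=1/K$ and condition on the labels. Then $\one^T\Sigma_v\one$ has mean zero and variance $O(n^2/K)$, so the conditions of Lemma~\ref{lem:exp} hold with probability tending to one.

In Theorem~\ref{thm:power}, $|b_v|\sim\lambda_v$. In Theorem~\ref{thm:null}, let $\Gamma$ denote $n^{3/2}|b_1|^3/K^2$. By (iii), $\Gamma\to\infty$ and $n/K\to\infty$.

\medskip\noindent\emph{The signal.}
Put $G_k=\tr(\Sigma_1^{3-k}\Sigma_2^k)$. We claim that, up to errors $o_P(n^{3/2}/b^3)$,
\begin{equation}\label{eq:Gk}
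G_0=G_3=G,\qquad G_1=G_2=(1-\delta)G,\qquad G\asymp n^3/K^2,\quad0\le\delta=O(1).
\end{equation}
Under the null this is \eqref{eq:G}, with $\delta=0$.

Under $\vartheta^\epsilon$, the expectations have this form with $G\sim n^3/K^2$ and $\delta=1-(1-\epsilon)^2$. Given one of its nodes, the product along a triangle has conditional mean $O(K^{-2})$, and given two it has conditional mean $O(K^{-1})$. So $\lambda^6\Var G_k\le C\lambda^6(n^3+n^4/K^2+n^5/K^4)=o(n^3)$.

For equal blocks of size $m=n/K$, let $D=A_2-A_1=\Sigma_2-\Sigma_1$. From $A_v^2=mA_v$ and $D\one=0$, we get $\tr(\Sigma_vD^2)=(m/2-1+\bar p_v)\tr D^2$ for both $v$. Since $G_0=G_3=G\sim nm^2$, it follows that $G_1=G_2$ and $\delta G=(m/2-1+\bar p_1)\tr D^2$. Let $n_{ab}$ be the sizes of the intersections of blocks. The matrix $(n_{ab}/m)$ is doubly stochastic, hence a mixture of permutation matrices, so $\sum n_{ab}^2\le mn(1-\ell_n)$. Thus $\tr D^2=2(nm-\sum n_{ab}^2)\ge2nm\ell_n$, and $\delta\ge(1-o(1))\ell_n$.

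\medskip\noindent\emph{The oracle rotation.}
Let $\varrho=(b_1^2+b_2^2)^{1/2}$ and $(c,s)=(b_1,b_2)/\varrho$. Put $U_0=cY_1+sY_2$ and $V_0=cY_2-sY_1$, and define $E_U,E_V$ from $E_1,E_2$ in the same way. By Lemma~\ref{lem:exp} and \eqref{eq:Gk}, up to $o_P(n^{3/2})$ in each coefficient,
\[
\tr(xU_0+yV_0)^3=G\varrho^3\big\{x^3-3\delta cs\,x(cx-sy)(sx+cy)\big\}+\tr(xE_U+yE_V)^3 .
\]
Here $G\varrho^3\asymp n^{3/2}\Gamma$. Comparing coefficients gives
\begin{equation}\label{eq:main}
\tr(U_0V_0^2)=\delta G\varrho^3c^2s^2+\tr(E_UE_V^2)+o_P(n^{3/2}).
\end{equation}
It also gives $\tr U_0^3=O_P(n^{3/2}\Gamma)$, $\tr(U_0^2V_0)=O_P(n^{3/2}(1+\delta\Gamma))$ and $\tr V_0^3=O_P(n^{3/2})$.

\medskip\noindent\emph{The estimated rotation.}
The sample standard deviations $\hat\sigma_v$ tend to one in probability, since $\|b_v\Sigma_v\|_F^2=o(n^2)$ and the fourth moments are $o(n)$. Also $X_v=Y_v/\hat\sigma_v$ and $\hat b_v=G^{1/3}b_v\{1+O_P(1/\Gamma)\}/\hat\sigma_v$. In $V$ the standard deviations enter only through the common factor $(\hat\sigma_1\hat\sigma_2)^{-1}$. So, up to positive factors that cancel in $T_n$,
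\[
U=\{1+o_P(1)\}U_0+o_P(1)V_0,\qquad V=\{1+o_P(1)\}V_0+O_P(1/\Gamma)U_0 .
\]
The preceding bounds then give $\tr(UV^2)=\tr(U_0V_0^2)+o_P(n^{3/2}(1+\delta\Gamma))$.

\medskip\noindent\emph{The limit.}
All but a fraction $O(1/K)$ of the pairs are between blocks in both networks. Pass to a subsequence along which the covariance matrix of $(E_U,E_V)$ on such a pair converges to $\Omega$. This limit is nonsingular by (ii), and is the identity in Theorem~\ref{thm:power}. As for $\hat\sigma_v$, we have $\hat\Omega\to\Omega$ in probability. Distinct triples of nodes contribute orthogonally, so
\[
\Var\tr(E_UE_V^2)\sim4\binom n3\big(3\Omega_{UU}\Omega_{VV}^2+6\Omega_{UV}^2\Omega_{VV}\big)\sim2n^3\Omega_{VV}\big(\Omega_{UU}\Omega_{VV}+2\Omega_{UV}^2\big).
\]
Lemma~\ref{lem:clt} and \eqref{eq:main} prove Theorem~\ref{thm:null}. In Theorem~\ref{thm:power}, the first term of \eqref{eq:main} divided by $\sqrt{2n^3}$ is asymptotic to $\delta K\tau_1\tau_2/\sqrt{2(\tau_1+\tau_2)}\asymp\delta\Gamma$. It tends to $h$ in (a) and to infinity in (b).\qed

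\section{Proofs of auxiliary results}

\subsection{Proof of Proposition \ref{prop:adapt}}
Omit $v$, and let $n'=\lfloor n/\log n\rfloor$. We have $n/K\ge K\tau\ge\Gamma\ge\log^3n$ for large $n$. So with probability tending to one, the blocks have size of order $n'/K$ among the nodes set aside and of order $n/K$ among the others.

By Chebyshev's inequality, with probability tending to one, every retained weight $x$ has $R(x)\ge\log^2n/(2n)$ and $\hat R(x)/R(x)=1+o(1)$. Likewise every discarded weight has $R(x)\le2\log^2n/n$.

For $R(x)\ge\log^2n/(2n)$, apply Lemma~\ref{lem:exp} and \eqref{eq:G} to the score $1\{W=x\}/\sqrt{R(x)}$. Its mean difference is $b_x=\lambda\sqrt{R(x)}\,\phi(x)$. With $G'\asymp n'^3/K^2$ not depending on $x$,
\[
R(x)^{-3/2}\tr X_x^3=G'b_x^3+O_P(n'^{3/2})=G'\{b_x^3+o_P(\lambda^3)\}.
\]
The cube root is H\"older continuous of order $1/3$. Hence $\sqrt{R(x)}\,\hat s(x)/G'^{1/3}=b_x+o_P(\lambda)$ for retained $x$. The same holds for discarded $x$, because $b_x^2\le C_0^2R(x)=o(\lambda^2)$, as $n\lambda^2=K^2\tau\ge\Gamma^2$.

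Thus $\hat s/(\lambda G'^{1/3})-\phi\to0$ in $L^2(R)$, in probability. Since $\hat s$ vanishes on discarded weights, its standardized version is $O_P(\sqrt n/\log n)$ uniformly. So the scores are matched in probability, and their correlation under $Q$ differs from that of $\phi_1,\phi_2$ by $o_P(1)$. Conditioning on the nodes set aside and their weights, apply Theorems~\ref{thm:null} and~\ref{thm:power} to the remaining $n(1-o(1))$ nodes.\qed

\subsection{Proof of Proposition \ref{prop:it}}
Condition on the labels. With probability tending to one, all blocks have size at least $m=n/(2K)$. The summands have mean at least $\lambda_v/8$ within blocks and at most $-\lambda_v/4$ between blocks. They have bounded variance and size $O(1/\lambda)$. By Bernstein's inequality, a partition that disagrees with the truth on $D$ pairs scores at least as high with probability at most $e^{-c\lambda^2D}$.

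Given a candidate partition, call a node \emph{bad} if it lies in at least $m/2$ disagreeing pairs. Consider two nodes that are not bad. If they share a true block, their candidate blocks each contain more than half of it and so coincide. If they share a candidate block, their true blocks differ in fewer than $m$ nodes and so coincide.

Hence the candidate agrees with the truth outside its bad nodes. There are at most $n^{2t}$ candidates with $t$ bad nodes, each has $D\ge tm/4$, and every wrong candidate has $t\ge1$. The error probability is at most $\sum_{t\ge1}(n^2e^{-c\lambda^2m/4})^t$. This tends to zero because $\lambda^2m=K\tau/2\gg\log n$.\qed

\end{document}
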